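\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Restricted Isometry Constant of Multiple Walsh Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A sparse vector can be reconstructed from few measurements when the measurement matrix has a small restricted isometry constant $\delta_s$. We find the exact limit of this constant for Au-Yeung's matrices, which consist of $b$ randomly modulated Walsh blocks of size $m\times n$. When $s$ is a power of two, $s$ and $n/s$ tend to infinity, and $2\le b\le s^{O(1)}$, the inequality $\delta_s<\delta$ has a sharp threshold at
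\[ m=s\,\log_2(s)\,\log(n/s)/J(\delta) \]
for every $0<\delta\le1$, where $J$ is an explicit rate function. We also determine the order of $\EE\delta_s$, for all block sizes and numbers of blocks, throughout the range where it is small, and we prove a tail bound.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

Compressed sensing asks us to recover a vector $x\in\R^N$ from $y=Ax$, where $A$ has far fewer rows than columns. This is possible when $x$ is $s$-sparse, meaning that it has at most $s$ nonzero entries. Since the work of Cand\`es, Romberg and Tao \cite{CRT} and of Donoho \cite{Do}, the standard decoder has been
\[ (P1)\qquad \min\|x\|_1\quad\text{subject to } y=Ax, \]
and the standard certificate for its success has been the following.

\begin{defn}
The restricted isometry constant of $A$ is
\[ \delta_s=\max\{\,|\,\|Ax\|_2^2-1\,| : x \text{ is $s$-sparse},\ \|x\|_2=1\}. \]
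The matrix has the restricted isometry property (RIP) of order $s$ and level $\delta$ if $\delta_s\le\delta$.
\end{defn}

For structured random matrices, the number of rows needed for the RIP is usually known up to logarithmic factors, and in a few cases up to a constant factor. Au-Yeung \cite{AY} introduced a model built from several Walsh matrices, called Sparse City, and proved that $C\delta^{-2}s\log^4N$ rows suffice. Our main contribution is to find the threshold for this model, including its leading constant, at every level $0<\delta\le1$. Asymptotically, the largest distortion is attained by placing the indicator of one subspace of $\F_2^d$ in two blocks.

\subsection{Application}
Cai and Zhang \cite{CZ} showed that (P1) recovers every $(s/2)$-sparse vector if $s$ is even and $\delta_s<1/\sqrt2$. Suppose that the blocks are square, that their number is between $2$ and a fixed power of $s$, and that $s\to\infty$ through powers of two. By Theorem \ref{thm:limit} below, this certificate holds with probability tending to one when
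\[ m\ge3.2\,s\log_2(s)\log\log s, \]
and $3.2$ cannot be replaced by $3.1$.

\subsection{Notation}
Logarithms without a subscript are natural. The letters $c,C$ denote positive absolute constants. Let $m$ be a power of two, let $n\le m$, and let $W$ consist of the first $n$ columns of the $m\times m$ Hadamard--Walsh matrix, defined by
\[ H_0=1,\qquad H_k=\frac1{\sqrt2}\begin{bmatrix}H_{k-1}&-H_{k-1}\\H_{k-1}&H_{k-1}\end{bmatrix}. \]
Let $\theta_{ij}$, for $i\le m$ and $j\le b$, be independent and uniform on $\{\pm1,\pm3\}/\sqrt5$. The factor $1/\sqrt5$ gives the unit variance that the proofs in \cite{AY} use. With $D_j=\operatorname{diag}(\theta_{1j},\dots,\theta_{mj})$ and $N=nb$, the matrix is
\[ A=[\,D_1W\mid D_2W\mid\cdots\mid D_bW\,]\in\R^{m\times N}. \]
Its constant $\delta_s$ is the quantity written $\|I-A^*A\|_\Gamma$ in \cite{AY}.

Write $x=(x^1,\dots,x^b)$ with $x^j\in\R^n$, and define $\hat x(i)\in\R^b$ by $\hat x(i)_j=\sqrt m\,(Wx^j)_i$. On $\R^b$ we write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. Put $\theta_i=(\theta_{ij})_{j\le b}$ and
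\[ B_\theta(y,v)=\ip\theta y\ip\theta v-\ip yv,\qquad q_\theta(v)=B_\theta(v,v). \]
We abbreviate these to $B_i,q_i$ when $\theta=\theta_i$. Then $|\hat x(i)_j|\le\|x^j\|_1$, and
\[ \sum_i|\hat x(i)|^2=m\|x\|_2^2,\qquad \|Ax\|_2^2-\|x\|_2^2=\frac1m\sum_iq_i(\hat x(i)). \]
If $n=2^d$, the columns of $W$ can be indexed by $y\in\F_2^d$ so that $\sqrt m\,W_{iy}=\chi_{w_i}(y)$, where $\chi_w(y)=(-1)^{w\cdot y}$. Each $w\in\F_2^d$ occurs as $w_i$ exactly $m/n$ times. In this case we also write $\hat x(w_i)$ for $\hat x(i)$.

Finally, let $Z=q_\theta((\frac12,\frac12))$. It takes the values $-\frac12,-\frac3{10},\frac3{10},\frac{13}{10}$ with probabilities $\frac14,\frac38,\frac14,\frac18$. Define
\[ \Lambda(\tau)=2\log\EE e^{\tau Z},\qquad J(\delta)=\sup_{\tau\ge0}\,(\tau\delta-\Lambda(\tau)). \]
We have $J(\delta)\sim\frac{25}{33}\delta^2$ as $\delta\to0$. Numerically, $1/J(1/\sqrt2)\approx3.18$ and $1/J(1)\approx1.67$.

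\subsection{Main results}
Our main theorem gives the limit of the restricted isometry constant.

\begin{thm}\label{thm:limit}
Put $L=\log_2(s)\log(n/s)$. Consider a sequence of parameters in which $s$ is a power of two, $b\ge2$, and
\[ s\to\infty,\qquad n/s\to\infty,\qquad \log b=o(L). \]
Fix $0<\delta\le1$. If $m/(sL)\to1/J(\delta)$, then
\[ \EE\,|\delta_s-\delta|\to0. \]
Moreover, for every fixed $\eps>0$,
\[ \PP(\delta_s<\delta)\to\begin{cases}1&\text{if } m\ge(1+\eps)\,sL/J(\delta),\\ 0&\text{if } m\le(1-\eps)\,sL/J(\delta).\end{cases} \]
\end{thm}

The upper bound on $\delta_s$ does not use the assumption that $s$ is a power of two. For other $s$, or for larger $b$, we do not determine the leading constant. The next theorem gives the order of magnitude without these restrictions.

\begin{thm}\label{thm:order}
Let $2\le s\le N$, let $t=\min(s,n)$, and put
\[ \Phi=s\log(eN/s)+t\log(2t)\log(2n/t). \]
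Then $\EE\delta_s\ge c\min(1,\sqrt{\Phi/m})$. If $m\ge C\Phi$, then $\EE\delta_s\le C\sqrt{\Phi/m}$.
\end{thm}

Note that $\Phi\le Cs\log(s)\log N$. The corresponding quantity in the main theorem of \cite{AY} is $s\log^2(s)\log(mb)\log N$. In our last result the failure probability enters through an added term, whereas in \cite{AY} it enters as a factor.

\begin{thm}\label{thm:tail}
With $s,t,\Phi$ as in Theorem \ref{thm:order}, let $0<\delta,\epsilon<1$. Then $\delta_s<\delta$ with probability at least $1-\epsilon$, provided that
\[ m\ge C\delta^{-2}\bigl(\Phi+t\log(1/\epsilon)\bigr). \]
\end{thm}

\subsection{Related Work}
Romberg and Neelamani \cite{RN} studied the analogous matrix with Fourier blocks and Gaussian multipliers, and obtained the RIP in expectation from $O(s\log^5N)$ rows. The chaos inequality of Krahmer, Mendelson and Rauhut \cite{KMR} leads to bounds of order $s\log^2s\log^2N$ for many modulated matrices. Zhang, Gan, Sun and Ling \cite{ZGSL} proved such a bound for a bounded number of concatenated blocks.

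For randomly sampled rows of a bounded orthonormal system, at a fixed level, Haviv and Regev \cite{HR} obtained the order $s\log^2s\log N$; see also \cite{BDJR}. Burstein, Iosevich and Krause \cite{BIK} recently reduced this to $s\log(2s)\log(2eN/s)$ for flat transforms. This matches, up to a constant, the Walsh lower bound of B\l asiok et al.\ \cite{BLLMR} in its range. When $b=1$ and $n=m$, our model amounts to selecting half of the rows, so \cite{BIK} already gives the sufficient order $\Phi$ at a fixed level in that case. That case is also related to the selection theorems in \cite{Ta98,GMPT,BIK2}. None of these results identifies the limit of $\delta_s$, and I know of no earlier result that does so for this model.

Several ingredients of our proofs come from earlier work. A single entropy potential pays for the approximations at all scales, with geometric weights, in \cite{BIK,BIK2}; the use of convexity in chaining goes back to Talagrand \cite{Ta98,Ta21}. Chaining with information in place of cardinality appears in \cite{AAV}. Conditioning until a potential stops increasing is familiar from correlation rounding \cite{RT}. Our potential is a variant of the one in \cite{GHS}, and its use to control Fourier coefficients resembles the entropy proof of Chang's lemma \cite{IMR}. Subspaces give the lower bounds, as they do in \cite{BLLMR} and in the study of cliques in random Cayley graphs \cite{Gr,Mr}.

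The leading constant needs two further steps. Lemma \ref{lem:two} solves the extremal problem for a single row. Lemma \ref{lem:jumps} uses additive structure to remove a factor $2\log2$ that is lost when Fourier coefficients are controlled one at a time.

\section{Mathematical tools}

We begin with three known results. The additive energy of $\Delta\subset\F_2^d$ is $\mathsf E(\Delta)=\sum_a|\Delta\cap(\Delta+a)|^2$.

\begin{prop}\label{prop:known}\
\begin{enumerate}
\item[(a)] (Sudakov minoration for signs \cite{Ta21}.) Suppose that $z_1,\dots,z_M$ have mutual Euclidean distances at least $a$ and entries bounded by $\beta$. If $\xi$ is a vector of independent random signs, then $\EE\max_l\ip\xi{z_l}\ge c\min(a\sqrt{\log M},a^2/\beta)$.
\item[(b)] (Convex concentration \cite{Ta96}.) A convex $1$-Lipschitz function of independent variables in $[-2,2]$ deviates from its median by at least $a$ with probability at most $4e^{-ca^2}$.
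\item[(c)] (Balog--Szemer\'edi--Gowers and Ruzsa; see \cite{TV}.) For every $\alpha>0$ there is $\alpha'>0$, independent of $d$, with the following property. If $\Delta\ne\emptyset$ and $\mathsf E(\Delta)\ge\alpha|\Delta|^3$, then $|\Delta\cap H|\ge\alpha'\max(|\Delta|,|H|)$ for some affine subspace $H$.
\end{enumerate}
\end{prop}

\subsection{A single row}
Each $\theta_{ij}$ has the law of $(\xi+2\xi')/\sqrt5$ for independent signs $\xi,\xi'$. A product of subgaussian variables is subexponential. Thus a row $\theta$ satisfies
\begin{equation}\label{eq:mgf}
\log\EE e^{\ip\theta v}\le\tfrac12|v|^2,\qquad \log\EE e^{B_\theta(y,v)}\le C|y|^2|v|^2\ \text{ if }|y||v|\le c.
\end{equation}
We need a sharp version of the second bound. With the plus sign, the following is an equality at $v=(\frac12,\frac12,0,\dots,0)$.

\begin{lem}\label{lem:two}
If $|v|_1\le1$ and $0\le\tau\le9/8$, then
\[ \log\EE e^{\pm\tau q_\theta(v)}\le\Lambda(\tau)|v|^2. \]
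Also, $\Lambda'(9/8)>1$.
\end{lem}

\begin{proof}
We may assume $v\ge0$. Then $q_\theta(v)$ is a polynomial with nonnegative coefficients in independent signs, so all its moments are nonnegative. It therefore suffices to treat the plus sign.

Let $f(\tau)=\EE e^{\tau Z}-1$ and $h(\tau)=\Lambda(\tau)/\tau^2$. Direct evaluation gives $f(9/8)=0.2999\ldots$ and $\Lambda'(9/8)=1.007\ldots$. The first four moments of $Z$ are $0$, $0.33$, $0.24$ and $0.3777$, and all its moments are nonnegative. Hence, on $(0,9/8]$,
\[ 0.165\tau^2+0.04\tau^3+0.0157\tau^4\le f\le0.24\tau^2, \]
and $\tau f'-2f\ge0.04\tau^3+0.0314\tau^4\ge f^2$. Since $2(1+f)\log(1+f)\le2f+f^2$ and $\log(1+f)\ge f-f^2/2$, we obtain
\begin{equation}\label{eq:h}
h\text{ is nondecreasing on }(0,9/8],\qquad h(\tau)\ge0.33+0.05\tau.
\end{equation}
By scaling and \eqref{eq:h}, it is enough to prove
\begin{equation}\label{eq:ind}
\log\EE e^{q_\theta(v)}\le|v|^2\,\tau h(\tau)\qquad\text{whenever }\tau=|v|_1^2\le9/8.
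\end{equation}
We use induction on the number of nonzero coordinates.

If there are at most two, write $v=\frac12\sqrt\tau\,(1+\sqrt z,1-\sqrt z)$ with $0\le z\le1$. Then $\EE e^{q_\theta(v)}$ equals
\begin{multline*}
F(z)=\tfrac14e^{0.4\tau(1+z)}\cosh(0.9\tau(1-z))\\
+\tfrac14e^{-0.4\tau(1+z)}\cosh(0.1\tau(1-z))+\tfrac12g_1(z)g_2(z),
\end{multline*}
where $g_1=\cosh(0.8\tau\sqrt z)$ and $g_2=\cosh(0.3\tau(1-z))$. The first two terms are convex in $z$. So is the third, because $g_1''\ge0$, $0\le g_1'\le0.32\tau^2g_1$ and $|g_2'|\le g_2''=0.09\tau^2g_2$, while $0.64\tau^2<1$. Now $F(0)=1+f$ and
\[ F(1)=\cosh(0.8\tau)\le1+0.32\tau^2+0.02\tau^4\le1+2f. \]
Thus $F(z)\le1+(1+z)f\le(1+f)^{1+z}$, which is \eqref{eq:ind}.

Suppose there are at least three nonzero coordinates. Let $a$ be the smallest, and remove it to obtain $v'$. Write $|v'|_1=\rho a$ and $p=|v'|^2$. Then
\[ \rho\ge2,\quad \tau=(\rho+1)^2a^2,\quad a^2\le\tfrac18,\quad 2a^2\le p\le((\rho-1)^2+1)a^2. \]
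Put $S=\ip\theta{v'}$ and $\zeta=2aS/\sqrt5$. Averaging over the removed coordinate $\vartheta$ of $\theta$ gives
\begin{align*}
\EE_\vartheta e^{2a\vartheta S+a^2(\vartheta^2-1)}
&=\cosh\zeta\cosh2\zeta\cosh(0.8a^2)\\
&\qquad\times\bigl(1+\tanh\zeta\tanh2\zeta\tanh(0.8a^2)\bigr)\\
&\le\exp(2.16a^2S^2+0.32a^4).
\end{align*}
Let $\gamma=1+2.16a^2$. Then $\gamma\rho^2a^2\le\tau$ and $\gamma^2-1\le5a^2$. The induction hypothesis for $\sqrt\gamma\,v'$, with \eqref{eq:h}, yields
\[ \log\EE e^{q_\theta(v)}\le\gamma^2p\rho^2a^2h(\tau)+2.32a^2p. \]
This implies \eqref{eq:ind} provided that
\[ h(\tau)\Bigl[2\rho+1+\frac{(\rho+1)^2}{(\rho-1)^2+1}-\frac{5\tau\rho^2}{(\rho+1)^2}\Bigr]\ge2.32. \]
The positive terms in the bracket sum to at least $\rho+7$, since $(\rho-2)^2(\rho-3)+1\ge0$. Also $\rho^2/(\rho+1)^2\le\frac4{27}(\rho+1)$. The bracket is therefore at least $\rho+7-\frac{20}{27}\tau(\rho+1)\ge9-\frac{20}9\tau$. Finally, the concave function $(0.33+0.05\tau)(9-\frac{20}9\tau)$ exceeds $2.5$ at both ends of $[0,9/8]$.
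\end{proof}

\subsection{Stable chains}
Our sample space $\Omega$ is finite. Fix a nonempty event $\Omega_0$, and write $P$, $E$ and $\Ent$ for probability, expectation and Shannon entropy conditioned on $\Omega_0$. Only the tail bound needs $\Omega_0\ne\Omega$. For the rest of this section, $x$ is an arbitrary random vector on $\Omega_0$ that is $s$-sparse and has norm at most one. Put
\[ \Psi=s\log(eN/s). \]

Fix scales $\lambda_0>\lambda_1>\cdots$ tending to zero. A \emph{chain} is a sequence $\cP_0,\cP_1,\dots$ of successively finer partitions of $\Omega_0$. With $\cP_{-1}=\{\Omega_0\}$, its \emph{cost} is
\[ \cH=\sum_{k\ge0}\lambda_k\Ent(\cP_k\mid\cP_{k-1}),\qquad\text{and we put}\quad \cH^*=\cH+\lambda_0\log\frac1{\PP(\Omega_0)}. \]
Write $x_S=E[x\mid S]$, $x_k=E[x\mid\cP_k]$, $u(i)=\hat x(i)$ and $u_k(i)=\hat x_k(i)$.

For a differentiable convex function $R$, let
\[ \cD_R(z',z)=R(z')-R(z)-\ip{\nabla R(z)}{z'-z}. \]
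Along a martingale, the expected increment of $R$ equals the expected value of $\cD_R$. Our basic example is
\[ \phi_\beta(z)=\sum_y\bigl[(|z_y|+\beta)\log(1+|z_y|/\beta)-|z_y|\bigr]. \]
Its Hessian is diagonal, with entries $1/(|z_y|+\beta)$. On the convex set $\{z\in\R^n:\|z\|_1\le\alpha,\ \|z\|_2^2\le\omega\}$, the Jensen and Cauchy--Schwarz inequalities give, respectively,
\begin{equation}\label{eq:phi}
0\le\phi_\beta\le\alpha\log\Bigl(1+\frac\omega{\alpha\beta}\Bigr),\qquad \cD_{\phi_\beta}(z',z)\ge\frac{\|z'-z\|_1^2}{2(\alpha+n\beta)}.
\end{equation}
In particular, when $\alpha=\sqrt{a\omega}$, the function $R_{a,\omega}=2\alpha\phi_{\alpha/n}$ satisfies
\begin{equation}\label{eq:R}
0\le R_{a,\omega}\le2a\omega\log(1+n/a),\qquad \cD_{R_{a,\omega}}(z',z)\ge\tfrac12\|z'-z\|_1^2
\end{equation}
on that set. These bounds hold in any dimension $n$.

Let $R_k$ be a random convex function determined by $\cP_k$. We call the chain \emph{stable} for $(R_k)$ if, for every atom $S$ of $\cP_k$ and every nonempty $S'\subset S$,
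\begin{equation}\label{eq:stable}
\cD_{R_k}(x_{S'},x_S)\le\lambda_k\log\frac e{P(S'\mid S)}.
\end{equation}
Stability for a sum of convex functions implies stability for each summand.

\begin{lem}\label{lem:stable}
Let $(\cQ_k)$ be a chain. Let $0\le R_0\le R_1\le\cdots$ be differentiable convex functions, with $R_k$ determined by $\cQ_k$. There is a stable chain refining $(\cQ_k)$ whose cost exceeds that of $(\cQ_k)$ by at most $\sup_kER_k(x)$.
\end{lem}

\begin{proof}
Among the refinements $\cP$ of $\cP_{k-1}\vee\cQ_k$, let $\cP_k$ maximize
\[ ER_k(E[x\mid\cP])-\lambda_k\Ent(\cP). \]
Comparison with $\cP_{k-1}\vee\cQ_k$ and Jensen's inequality give
\[ \lambda_k\Ent(\cP_k\mid\cP_{k-1}\vee\cQ_k)\le ER_k(x_k)-ER_{k-1}(x_{k-1}), \]
where $R_{-1}=0$. Summing proves the bound on the cost.

Now split an atom $S$ into $S'$ and $S\setminus S'$, and let $p=P(S'\mid S)$. The first term of the objective increases by at least $P(S)\,p\,\cD_{R_k}(x_{S'},x_S)$. The entropy increases by at most $P(S)\,p\log(e/p)$. Maximality gives \eqref{eq:stable}.
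\end{proof}

\begin{lem}\label{lem:blocks}
Suppose that every block of $x$ has at most $t$ nonzero entries, where $1\le t\le n$, and let $\ell\ge1$. There are $\cQ_k,R_k$ as in Lemma \ref{lem:stable} with the following properties. The cost of $(\cQ_k)$ and $\sup_kER_k(x)$ are at most $C(\Psi+\ell t\log(2n/t))$. Every stable chain refining $(\cQ_k)$ satisfies
\begin{equation}\label{eq:P}
E\bigl[\exp(\ell\,|u(i)-u_k(i)|^2/\lambda_k)\bigm|\cP_k\bigr]\le e^\ell\qquad\text{for all }i,k.
\end{equation}
\end{lem}

\begin{proof}
It suffices to prove \eqref{eq:P} with a small absolute factor $c$ in the exponent on the left. We can then run the construction at the scales $c\lambda_k$ and divide $R_k$ by $c$.

For each nonzero block, let $a_j$ be the least power of two that is at least $|\operatorname{supp}x^j|$. Put $p_j=\lceil s\|x^j\|_2^2/a_j\rceil$ and $\omega_j=a_jp_j/s$. Then
\[ \|x^j\|_2^2\le\omega_j,\quad \|x^j\|_1^2\le a_j\omega_j,\quad \sum a_j\le2s,\quad \sum\omega_j\le3. \]
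For each power of two $a\le2t$, let $M_a=(p_j1_{\{a_j=a\}})_{j\le b}$. Let $\cQ_k$ be generated by the $M_a$ with $a>\lambda_k$, and set
\[ R_k(z)=\sum_{j:\,a_j>\lambda_k}\gamma_jR_{a_j,\omega_j}(z^j),\qquad \gamma_j=\ell+1/\omega_j. \]

The function $g(\alpha,\beta)=\alpha\log(1+\beta/\alpha)$ is increasing in both variables, concave and homogeneous, hence superadditive. By \eqref{eq:R}, $R_k(x)\le6\ell g(2t,n)+2g(2s,N)$. Let $r_a=E|M_a|_1$, so that $\sum_aar_a\le3s$. Geometric variables maximize entropy on the nonnegative integers for a given mean, so $\Ent(M_a)\le r_a+g(r_a,b)$. The cost of $(\cQ_k)$ is thus at most
\[ \sum_aa\Ent(M_a)\le3s+g(3s,4N)\le C\Psi. \]

Fix $i$ and condition on an atom $S$ of $\cP_k$. Let $v$ be the restriction of $u(i)-u_k(i)$ to the blocks with $a_j>\lambda_k$. The other blocks contribute at most $\sum_j\lambda_k\|x^j\|_2^2\le\lambda_k$ to $|u(i)|^2$. Hence $|u(i)-u_k(i)|^2\le|v|^2+4\lambda_k$.

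Put $X_j=v_j\sqrt{\gamma_j/\lambda_k}$. By \eqref{eq:R} and \eqref{eq:stable},
\[ |E[X\mid S']|^2\le2\log(e/P(S'\mid S)). \]
For a unit vector $\xi$, taking $S'=\{\ip\xi X\ge a\}$ shows that this event has conditional probability at most $e^{1-a^2/2}$. Since $X$ is centered, $E[e^{\ip\xi X}\mid S]\le e^{C|\xi|^2}$ for all $\xi$. We linearize with a standard Gaussian vector $G$, as in \cite{HKZ}:
\[ E[e^{c\ell|v|^2/\lambda_k}\mid S]\le\EE_G\exp\Bigl(2Cc\sum_j\frac\ell{\gamma_j}G_j^2\Bigr)\le e^{12Cc\ell}. \]
Here $c$ is small, and we used $\ell/\gamma_j\le1$ and $\sum1/\gamma_j\le3$. Choose $c$ with $(12C+4)c\le1$.
\end{proof}

Let $\kappa$ be a finite stopping time and let $\cG$ refine $\cP_\kappa$. By the Jensen and Markov inequalities, \eqref{eq:P} implies $E|u(i)-u_\kappa(i)|^2\le E\lambda_\kappa$ and
\begin{equation}\label{eq:T}
P\bigl(|E[u(i)\mid\cG]-u_\kappa(i)|^2>a\lambda_\kappa\bigr)\le e^{-\ell(a-1)}.
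\end{equation}

\subsection{Exposing the rows}
Give each row $i$ a finite stopping time $\kappa_i$, and order the rows lexicographically by $(\kappa_i,i)$. Let $\cG_i^-$ be generated by $\cP_{\kappa_i}$ and the vectors $\theta_{i'}$ of the rows preceding $i$. Let $\cG_i^+$ be generated by $\cG_i^-$ and $\theta_i$. Put
\[ g_i=E[u(i)\mid\cG_i^+]-E[u(i)\mid\cG_i^-]. \]

\begin{lem}\label{lem:expose}
We have $E\sum_i|g_i|_1^2\le4\Psi$. Moreover, if $F_i:\R^b\to\R$ is a random function determined by $\cG_i^-$, then
\begin{equation}\label{eq:expose}
E\sum_i\lambda_{\kappa_i}F_i(\theta_i)\le\cH^*+E\sum_i\lambda_{\kappa_i}\log\EE_\theta e^{F_i(\theta)},
\end{equation}
where $\theta$ is a fresh independent row.
\end{lem}

\begin{proof}
Consider the filtration that, for $k=0,1,\dots$, reveals $\cP_k$ and then reveals the rows with $\kappa_i=k$ one at a time. The differences $E[x\mid\cG_i^+]-E[x\mid\cG_i^-]$ are among the increments of the martingale of $x$ in this filtration. Apply \eqref{eq:R} in dimension $N$ with $a=s$ and $\omega=1$, and telescope. This proves the first claim.

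For the second, subtract constants so that $\EE_\theta e^{F_i(\theta)}=1$. On an atom $S$ of $\cP_k$, the rows with $\kappa_i\le k$ and their order are fixed, and each corresponding $F_i$ is determined by the preceding rows. Extend these rules to $\Omega$ by taking $F_i=0$ for histories that do not occur on $S$. Independence of the rows gives $\EE\exp\sum_{\kappa_i\le k}F_i(\theta_i)=1$. By Jensen's inequality,
\[ E\Bigl[\sum_{\kappa_i\le k}F_i(\theta_i)\Bigm|S\Bigr]\le\log\frac1{\PP(S)}. \]
The right side has mean $\Ent(\cP_k)+\log(1/\PP(\Omega_0))$. Average over $S$, multiply by $\lambda_k-\lambda_{k+1}$, and sum over $k$.
\end{proof}

\begin{lem}\label{lem:rem}
Assume \eqref{eq:P} with $\ell\ge\log(2s)$. Let $\Sigma=E\sum_i\lambda_{\kappa_i}$. For every $a\ge2$,
\[ E\sum_i\ip{\theta_i}{u(i)-u_{\kappa_i}(i)}^2\le C\bigl(\Psi+a\cH^*+a^2\Sigma+m/a^2\bigr). \]
\end{lem}

\begin{proof}
Call the inner products $\zeta_i$ and the left side $X$. Round $\zeta_i$ towards zero to a multiple $\zeta_i'$ of $\sqrt{\lambda_{\kappa_i}}$, and refine $\cP_k$ by the $\zeta_i'$ with $\kappa_i\le k$. Since $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$, an integer variable $z$ has entropy at most $1+E|z|$. The cost therefore increases by at most $\Sigma+\sqrt{X\Sigma}$.

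Apply Lemma \ref{lem:expose} to the refined chain, keeping the original meaning of $u_{\kappa_i}$. With $v_i=E[u(i)\mid\cG_i^-]-u_{\kappa_i}(i)$, we have
\[ X-\sqrt{X\Sigma}\le E\sum_i\zeta_i'\zeta_i=E\sum_i\zeta_i'\ip{\theta_i}{v_i+g_i}. \]
The $g_i$ contribute at most $C\sqrt{X\Psi}$. Each term $\zeta_i'\ip{\theta_i}{v_i}$ is bounded by $Cs$. By \eqref{eq:T}, the terms with $|v_i|^2>a\lambda_{\kappa_i}$ contribute at most $Cm/a^2$. For the others, use \eqref{eq:expose} and \eqref{eq:mgf} with $F_i(\theta)=\zeta_i'\ip\theta{v_i}/(a\lambda_{\kappa_i})$. They contribute at most $a(\cH^*+\Sigma+\sqrt{X\Sigma})+X/2$. Solving for $X$ proves the lemma.
\end{proof}

\section{Proof of the exact limit (Theorem \ref{thm:limit})}

In this section $\Omega_0=\Omega$. The constant $\delta_s$ increases with $n$, and replacing $n$ by a neighboring power of two changes $L$ by a factor $1+o(1)$. We may therefore assume $n=2^d$. Put $K=n/s$. Except in the last paragraph of the section, we have $m=O(sL)$. Then $K=O(L)$, so that
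\[ \log K=o(d),\qquad d\log K\sim L,\qquad \Psi=o(sL). \]

We first assume $sL/m\to J(\delta)$ and prove
\begin{equation}\label{eq:upper}
\limsup\EE\delta_s\le\delta.
\end{equation}

\subsection{The chain}
Choose a random $s$-sparse unit vector $x$ and a random sign $\sigma$ such that $m\delta_s=\sigma\sum_iq_i(u(i))$. Fix a small $\eps\le1/100$, and then a large integer $r=r(\eps)$. All $o(\cdot)$ terms are taken with these fixed. Let
\[ \eta_k=(1+\eps)^{-k},\qquad \lambda_k=s\eta_k^2, \]
and let $k_*=O_\eps(d)$ be the first $k$ with $\lambda_k\le1$.

Let $I$ be the set of blocks in which $x$ has more than $s/r$ nonzero entries, so $|I|<r$. Write $x=x'+x''$, where $x'$ is the restriction to these blocks. Split $u=u'+u''$ in the same way.

Apply Lemma \ref{lem:blocks} to $x''$, with $t=\lfloor s/r\rfloor$, $\ell=2\log(2s)$ and the scales $\eps^6\lambda_k$. This gives partitions $\cQ_k$ and functions $R_k''$. Refine every $\cQ_k$ by $(I,\sigma)$. At the scales $\lambda_k$, this adds at most $s(r\log(b+1)+1)=o(sL)$ to the cost.

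For the other part, put $\mu=x'/\sqrt s$, so that $\|\mu\|_1\le1$ and $\|\mu\|_2^2\le1/s$. On $\R^{I\times\F_2^d}$ define
\[ \varphi(z)=\phi_\beta(z)+\tfrac12Ts\|z\|_2^2,\qquad \beta=\frac\eps{rn},\quad T=\sqrt{\log K}. \]
By \eqref{eq:phi}, $\varphi(\mu)\le(1+o(1))\log K$.

Now apply Lemma \ref{lem:stable}, at the scales $\lambda_k$, to the potentials
\[ sd\,\varphi(x'/\sqrt s)+\eps^{-6}R_k''(x''). \]
The resulting chain has cost
\begin{equation}\label{eq:cost}
\cH\le\bigl(1+C\eps^{-6}/r+o(1)\bigr)sL\le(1+\eps)sL,
\end{equation}
by the choice of $r$. The vector $u''$ satisfies \eqref{eq:P} at the scales $\eps^6\lambda_k$. For every subset $S'\ne\emptyset$ of an atom $S$ of $\cP_k$,
\begin{equation}\label{eq:heavy}
P(S'\mid S)\le\exp\bigl(1-d\,\cD_\varphi(\mu_{S'},\mu_S)/\eta_k^2\bigr).
\end{equation}

Write $\mu_k=E[\mu\mid\cP_k]$ and $h_k=\mu_{k+1}-\mu_k$. By \eqref{eq:phi}, $\cD_\varphi(\mu_{S'},\mu_S)\ge\frac14\|\mu_{S'}-\mu_S\|_1^2$. Applying \eqref{eq:heavy} for each choice of signs on $I$ gives
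\begin{equation}\label{eq:single}
P\bigl(|\hat\mu(w)-\hat\mu_k(w)|_1\ge a\eta_k\bigm|\cP_k\bigr)\le2^re^{1-da^2/4}.
\end{equation}
The same bound holds for $|\hat h_k(w)|_1$, because $\mu$ and $\mu_{k+1}$ have the same average over any union of atoms of $\cP_{k+1}$.

\subsection{Large increments}
The following lemma is the source of the exact constant.

\begin{lem}\label{lem:jumps}
Let $\Delta_k=\{w\in\F_2^d:|\hat h_k(w)|_1>(1+\eps)\eta_k\}$. Then
\[ E\sum_{k<k_*}\sum_{w\in\Delta_k}|\hat h_k(w)|_1^2=o(K). \]
\end{lem}

\begin{proof}
\emph{Step 1: excluded configurations.} Fix an atom $S$ of $\cP_k$. On $I\times\F_2^d$, let $\nu=\min(|\mu_S|+\beta,1/(Ts))$. Then $\|\nu\|_1\le1+\eps$ and $\|\nu\|_2^2\le2/(Ts)$. By Parseval's identity, the set
\[ \Gamma=\{0\}\cup\{a:|\hat\nu(a)|_1>T^{-1/4}\} \]
has size at most $1+2rK/\sqrt T=o(K)$. Call $Q\subset\F_2^d$ \emph{separated} if $w+w'\notin\Gamma$ for all distinct $w,w'\in Q$.

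Consider one coordinate, at distance $z$ from its value in $\mu_S$. The second derivative of $\varphi$ there is at least $1/(|\mu_S|+\beta+z)$, and it is at least $Ts$. Integrating twice and taking convex conjugates shows that, for $\|F\|_\infty\le\alpha$,
\begin{align*}
&\ip F{\mu_{S'}-\mu_S}-\cD_\varphi(\mu_{S'},\mu_S)\\
&\qquad\le\sum\min\Bigl((|\mu_S|+\beta)(e^{|F|}-1-|F|),\frac{F^2}{2Ts}\Bigr)
\le\frac{e^\alpha-1-\alpha}{\alpha^2}\sum\nu F^2.
\end{align*}
Let $Q$ be separated and of fixed size $M$. For signs $\xi_{wj}$, take
\[ F(j,y)=\frac\alpha M\sum_{w\in Q}\xi_{wj}\chi_w(y). \]
Eventually,
\[ \sum\nu F^2\le\alpha^2\bigl((1+\eps)/M+T^{-1/4}\bigr)\le(1+2\eps)\alpha^2/M. \]
If $Q\subset\Delta_k$, then $\ip F{h_k}\ge(1+\eps)\alpha\eta_k$ for some choice of signs. Apply \eqref{eq:heavy} to each of these events. We obtain
\begin{multline}\label{eq:config}
P(Q\subset\Delta_k\mid S)\\ \le e\,2^{rM}\exp\Bigl(-\frac d{\eta_k^2}\Bigl[(1+\eps)\alpha\eta_k-\frac{1+2\eps}M(e^\alpha-1-\alpha)\Bigr]\Bigr).
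\end{multline}

If $\eta_k\le1/500$, we use \emph{prisms}, meaning six-point sets $\{w_1,w_2,w_3\}+\{0,a\}$. With $\alpha=6\eta_k$, the bracket in \eqref{eq:config} is at least $(6-3.06e^{6\eta_k})\eta_k^2\ge2.9\eta_k^2$. There are at most $n^4$ prisms, and $4\log2<2.9$.

If $\eta_k>1/500$, we use affine subspaces of a fixed dimension $p$. With $M=2^p$ and $\alpha=p\log2$, the bracket divided by $\eta_k^2$ is at least
\[ (1+\eps)p\log2-2\cdot500^2\ge(p+2)\log2, \]
provided that $p=p(\eps)$ is large. There are at most $n^{p+1}$ such subspaces.

Take a union bound, and also use \eqref{eq:single} with $a=2$. There is an event $\mathcal E$, of probability at least $1-e^{-cd}$ for large $d$, on which the following hold for all $k<k_*$. First, $|\hat h_k(w)|_1\le2\eta_k$ for all $w$. Second, $\Delta_k$ contains no separated configuration of the type assigned to $\eta_k$.

\emph{Step 2: small additive energy.} We claim that there is a deterministic positive sequence $\rho\to0$ such that, on $\mathcal E$,
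\begin{equation}\label{eq:energy}
\mathsf E(\Delta_k)\le\rho^4K|\Delta_k|^2\qquad(k<k_*).
\end{equation}
Write $\Delta=\Delta_k$, and suppose first that $\eta_k\le1/500$. If $a\notin\Gamma$ and $|\Delta\cap(\Delta+a)|>4|\Gamma|$, we can greedily choose three points of this intersection whose pairwise sums avoid $\Gamma\cup(\Gamma+a)$. They generate a separated prism, which is excluded. Since $\sum_a|\Delta\cap(\Delta+a)|=|\Delta|^2$, it follows that $\mathsf E(\Delta)\le5|\Gamma||\Delta|^2$.

Now let $\eta_k>1/500$. Parseval's identity gives, for every $k$,
\begin{equation}\label{eq:parseval}
\sum_w|\hat h_k(w)|_1^2\le4rK,
\end{equation}
so $|\Delta|=O_r(K)$. Suppose that $\mathsf E(\Delta)>c_0K|\Delta|^2$ along a subsequence, for a fixed $c_0>0$. Then $|\Delta|\ge c_0K$. Proposition \ref{prop:known}(c) gives an affine subspace $H$, with $|H|/K$ bounded below, in which $\Delta$ has density bounded below.

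Start from $\Delta^0=\Delta\cap H$ and $V_0=\{0\}$. Suppose that $\Delta^l$ is invariant under a subspace $V_l$ of dimension $l<p$ and has density $\pi_l$ in $H$. As $a$ ranges over the direction space of $H$, the density of $\Delta^l\cap(\Delta^l+a)$ has mean $\pi_l^2$. Since $|\Gamma+V_l|=o(|H|)$, some $a\notin\Gamma+V_l$ gives density at least $\pi_l^2/2$. Let $\Delta^{l+1}$ be that intersection, and let $V_{l+1}=V_l+\{0,a\}$. After $p$ steps, $V_p\cap\Gamma=\{0\}$ and $\Delta$ contains a coset of $V_p$. This is excluded on $\mathcal E$, and \eqref{eq:energy} follows.

\emph{Step 3: summing over the scales.} Let $Y_k$ be the set of coordinates where $\max(|\mu_k|,|\mu_{k+1}|)>\rho/s$. Then $|Y_k|\le2s/\rho$. Let $\psi(z)=z^2$ for $|z|\le\rho/s$, continued by its tangent lines. This function is convex, and $0\le\psi(z)\le2\rho|z|/s$. Telescoping $E\sum\psi(\mu_k)$ and $E\|\mu_k\|_2^2$ gives
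\begin{equation}\label{eq:huber}
E\sum_k\|h_k1_{Y_k^c}\|_2^2\le2\rho/s,\qquad E\sum_k\|h_k\|_2^2\le1/s.
\end{equation}
Let $F(j,y)=\sum_{w\in\Delta_k}\operatorname{sign}(\hat h_k(w)_j)\chi_w(y)$. Then $\|F\|_2^2\le rn|\Delta_k|$ and $\|F\|_4^4\le rn\,\mathsf E(\Delta_k)$. On $\mathcal E$, \eqref{eq:energy} gives
\[ \|F1_{Y_k}\|_2^2\le|Y_k|^{1/2}\|F\|_4^2\le2r\rho n|\Delta_k|. \]
We have $\eta_k|\Delta_k|\le\ip F{h_k}$. Applying Cauchy--Schwarz on $Y_k$ and on its complement yields
\[ \eta_k^2|\Delta_k|\le2rn\bigl(2\rho\|h_k\|_2^2+\|h_k1_{Y_k^c}\|_2^2\bigr). \]
By \eqref{eq:huber} and the bound $|\hat h_k(w)|_1\le2\eta_k$, the event $\mathcal E$ contributes at most $32r\rho K$ to the expectation in the lemma. By \eqref{eq:parseval}, its complement contributes at most $4rKk_*e^{-cd}$. Both are $o(K)$.
\end{proof}

\subsection{The upper bound}
Let $\kappa_i$ be the first $k$ such that $|u_k(i)|^2>\eps^2\lambda_k$ or $k=k_*$. Then $\lambda_{\kappa_i}\le1+\eps^{-2}|u_{\kappa_i}(i)|^2$, so $E\sum_i\lambda_{\kappa_i}\le2m/\eps^2$. We now suppress the index $i$ where possible.

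Define $\tilde u=u_0$ if $\kappa=0$. Otherwise start from
\[ u_\kappa=u_{\kappa-1}+(u'_\kappa-u'_{\kappa-1})+(u''_\kappa-u''_{\kappa-1}). \]
Delete the second term if $w_i\in\Delta_{\kappa-1}$, and delete the third if its norm exceeds $\eps\sqrt{\lambda_{\kappa-1}}$. Call the result $\tilde u$. It is determined by $\cP_\kappa$. We claim that, eventually,
\begin{equation}\label{eq:error}
E\sum_i\bigl(\ip{\theta_i}{u-\tilde u}^2+|u-\tilde u|^2\bigr)\le C\eps^2m.
\end{equation}
The difference $u-\tilde u$ has four parts. For the first three we use $\ip\theta z^2+|z|^2\le3|z|_1^2$.
\begin{itemize}
\item By \eqref{eq:single}, $E|u'-u'_\kappa|_1^2=O_r(E\lambda_\kappa/d)$. This part contributes $o(m)$.
\item By Lemma \ref{lem:jumps}, the deleted increments of $u'$ contribute $(ms/n)\,o(K)=o(m)$.
\item By \eqref{eq:T}, an increment of $u''$ is deleted from a given row with probability at most $k_*e^{-\ell(\eps^{-4}-1)}=o(1/s)$. Its $\ell_1$ norm is at most $2\sqrt s$, so this part contributes $o(m)$.
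\item Apply Lemma \ref{lem:rem} to $x''$, at the scales $\eps^6\lambda_k$ and with $a=1/\eps$. Together with \eqref{eq:P}, it shows that $u''-u''_\kappa$ contributes at most $C\eps^2m+o(m)$.
\end{itemize}
This proves \eqref{eq:error}.

By Lemma \ref{lem:two}, there is $0<\tau<9/8$ with $\Lambda'(\tau)=\delta$. Thus $J(\delta)+\Lambda(\tau)=\tau\delta$. Put $v=\tilde u/((1+\eps)^2\sqrt{\lambda_\kappa})$. By construction, $v=v^1+v^2$ with $|v^1|_1\le1$ and $|v^2|\le2\eps$. For small $\eps$, every such vector satisfies
\begin{equation}\label{eq:perturb}
\log\EE_\theta e^{\pm\tau q_\theta(v)}\le(\Lambda(\tau)+C\sqrt\eps)|v|^2.
\end{equation}
If $|v|\le\sqrt\eps$, this follows from \eqref{eq:mgf}. Otherwise $|v^1|\le(1+2\sqrt\eps)|v|$. Write $q_\theta(v)=q_\theta(v^1)+B_\theta(v^2,v+v^1)$. H\"older's inequality, Lemma \ref{lem:two} and \eqref{eq:mgf} bound the left side of \eqref{eq:perturb} by
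\[ (1-\sqrt\eps)\,\Lambda\Bigl(\frac\tau{1-\sqrt\eps}\Bigr)|v^1|^2+C\eps^{3/2}|v|^2, \]
which is enough.

Apply \eqref{eq:expose} with $F_i(\theta)=\sigma\tau q_\theta(v)$. This gives
\[ \tau E\sum_i\sigma q_i(\tilde u)\le(1+\eps)^4\cH+(\Lambda(\tau)+C\sqrt\eps)\,E\sum_i|\tilde u|^2. \]
By \eqref{eq:error}, $E\sum|\tilde u|^2\le(1+C\eps)m$. With \eqref{eq:cost}, we conclude that eventually
\[ \frac1mE\sum_i\sigma q_i(\tilde u)\le\frac{J(\delta)+\Lambda(\tau)+C\sqrt\eps}\tau=\delta+\frac{C\sqrt\eps}\tau. \]
The same argument with $1$ in place of $\sigma$ gives $E\sum\ip{\theta_i}{\tilde u}^2\le Cm$ for small $\eps$. By Cauchy--Schwarz and \eqref{eq:error}, replacing $\tilde u$ by $u$ in the last display costs at most $C\eps$. Letting $\eps\to0$ proves \eqref{eq:upper}.

\subsection{The lower bound}
Let $0<\delta'<2$, and assume now that
\[ \limsup mJ(\delta')/(sL)<1. \]
We prove that
\begin{equation}\label{eq:lower}
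\PP(\delta_s\ge\delta'-\eps)\to1\qquad\text{for every }\eps>0.
\end{equation}
Let $U\subset\F_2^d$ be a subspace of dimension $k=\log_2(2K)$. The unit vector $x=s^{-1/2}(1_{U^\perp},1_{U^\perp},0,\dots,0)$ is $s$-sparse. There are $M=2m/s\to\infty$ rows with $w_i\in U$, and
\[ \|Ax\|_2^2-1=S_U:=\frac2M\sum_{w_i\in U}Z_i. \]
Here the $Z_i=q_i((\frac12,\frac12,0,\dots,0))$ are independent copies of $Z$. By Cram\'er's theorem, $\pi:=\PP(S_U\ge\delta')=\exp(-MJ(\delta')/2+o(M))$.

Consider the graphs of linear maps $\F_2^k\to\F_2^{d-k}$, and put $g=\lceil\sqrt k\rceil$. At most $2^{gd}$ maps have rank less than $g$. A greedy choice gives a family $\mathcal U$ of at least $2^{k(d-k)-gd}=e^{(1+o(1))L}$ graphs, any two of which meet in dimension at most $k-g$. In particular, $|\mathcal U|\pi\ge1$ eventually.

Two sums $S_U,S_{U'}$ from this family share only $o(M)$ terms. Removing these bounded terms and applying Chernoff's bound gives
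\[ \PP(S_U\ge\delta',\ S_{U'}\ge\delta')\le\pi^2e^{o(M)}. \]
The second moment inequality yields $\PP(\max_{\mathcal U}S_U\ge\delta')\ge e^{-o(M)}$. This maximum is a convex function of the $Z_i$ with Lipschitz constant $2/\sqrt M$. By Proposition \ref{prop:known}(b), its median is at least $\delta'-o(1)$, and a second application gives \eqref{eq:lower}.

The function $J$ is continuous and strictly increasing on $[0,2]$. If $sL/m\to J(\delta)$, then \eqref{eq:upper} and \eqref{eq:lower} give $\EE|\delta_s-\delta|\to0$. The failure below the threshold follows from \eqref{eq:lower} with $\delta'$ slightly larger than $\delta$. Above the threshold, pass to a subsequence on which $sL/m$ converges. If the limit is positive, apply the first assertion at a smaller level. If it is zero, apply Theorem \ref{thm:order}, proved independently below, noting that $\Phi=O(sL)$. \qed

\section{Proof of RIP in expectation (Theorem \ref{thm:order})}

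\subsection{The upper bound}
We prove more, for use in the next section. For any nonempty event $\Omega_0$, put
\[ \Phi'=\Phi+t\log(1/\PP(\Omega_0)),\qquad \alpha=\sqrt{\Phi'/m}. \]
We claim that
\begin{equation}\label{eq:cond}
E\delta_s\le C\alpha\qquad\text{whenever }\alpha\le c.
\end{equation}

Choose $x,\sigma$ with $m\delta_s=\sigma\sum_iq_i(u(i))$. Let $\lambda_k=4^{1-k}t$ and $\ell=2\log(2s)$. Lemmas \ref{lem:stable} and \ref{lem:blocks} give a chain satisfying \eqref{eq:P}, with $\sigma$ determined by $\cP_0$ and $\cH^*\le C\Phi'$. When $s>n$, we have used $n\log(2s)\le n\log(2n)+s$.

Let $\kappa_i$ be the first $k$ such that $|u_k(i)|^2>\lambda_k$ or $\lambda_k\le1$. Since $|u_0(i)|^2\le t$, we have $1\le\kappa_i\le2s$. Also $E\sum\lambda_{\kappa_i}\le2m$. Suppressing $i$, put
\[ y_0=u_\kappa,\qquad y_l=u_{\kappa+l}-u_{\kappa+l-1}\ (l\ge1),\qquad z_l=u-u_{\kappa+l}. \]
With $l_0=\lceil\log_2(1/\alpha)\rceil$, we have
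\begin{equation}\label{eq:split}
q_i(u)=\sum_{l=0}^{l_0}B_i(y_l,y_l+2z_l)+q_i(z_{l_0}).
\end{equation}
For the stopping times $\kappa_i+l_0$, we have $\Sigma\le2\alpha^2m$. Lemma \ref{lem:rem} with $a=\alpha^{-1/2}$ therefore gives $E\sum_i|q_i(z_{l_0})|\le C\alpha m$.

Fix $l\le l_0$ and expose the rows at the times $\kappa_i+l$. Write $\lambda=\lambda_{\kappa+l}$ and $v=E[u\mid\cG_i^-]-u_{\kappa+l}$. Conditioning on $\cG_i^+$ gives
\begin{equation}\label{eq:two}
E\sigma B_i(y_l,y_l+2z_l)=E\sigma B_i(y_l,y_l+2v)+2E\sigma B_i(y_l,g_i).
\end{equation}
Let $X=(|y_l|+2|v|)^2/\lambda$. By \eqref{eq:T}, for $a\ge2$,
\begin{equation}\label{eq:X}
P(X>36a)\le3s\,e^{-\ell(a-1)}\le3s^{-1}4^{1-a}.
\end{equation}
For $l=0$, this uses $|u_{\kappa-1}|^2\le4\lambda$ and a union bound over the values of $\kappa$. Since $\lambda\le4^{-l}s$, it follows that
\[ E\sum_i\lambda(1+X^2)\le C4^{-l}m. \]

Set $\tau=\alpha2^{l/2}\le\sqrt{2\alpha}$, and apply \eqref{eq:expose} with
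\[ F_i(\theta)=\sigma\tau\lambda^{-1}B_\theta(y_l,y_l+2v)\,1_{\{\tau X\le c\}}. \]
By \eqref{eq:mgf}, $\log\EE_\theta e^{F_i}\le C\tau^2X^2$. The omitted terms $B_i(y_l,y_l+2v)$ are bounded by $Cs$, and by \eqref{eq:X} each occurs with probability at most $C\tau^2/s$. Hence
\[ E\sum_i\sigma B_i(y_l,y_l+2v)\le Ce_l,\qquad e_l:=\Phi'/\tau+\tau4^{-l}m+\tau^2m. \]
The same argument, with $\sigma=1$ and $v=0$, gives
\[ E\sum_i\bigl(\ip{\theta_i}{y_l}^2+|y_l|^2\bigr)\le C(4^{-l}m+e_l). \]
Now $|B_i(y_l,g_i)|\le C(|\ip{\theta_i}{y_l}|+|y_l|)\,|g_i|_1$. By Lemma \ref{lem:expose}, the last terms of \eqref{eq:two} sum to at most
\[ C\sqrt{\Psi(4^{-l}m+e_l)}\le C(2^{-l}\alpha m+e_l). \]
Finally, $e_l=\alpha m(2^{-l/2}+2^{-3l/2}+\alpha2^l)$, so $\sum_{l\le l_0}e_l\le C\alpha m$. Substitution in \eqref{eq:split} proves \eqref{eq:cond}. Taking $\Omega_0=\Omega$ gives the upper bound of the theorem.

\subsection{The lower bound}
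Use only the first $2^d$ columns of each block, where $n/2<2^d\le n$.

Suppose $t\ge2$, and let $k=\lfloor\log_2t\rfloor$. For a $k$-dimensional subspace $V$ and $w\in\F_2^d$, place $|V|^{-1/2}\chi_w1_V$ in the first block. For this vector,
\[ \|Ax\|_2^2-1=\frac45\cdot\frac{|V|}m\sum_{w_i\in w+V^\perp}\xi_i, \]
where the $\xi_i=\frac54(\theta_{i1}^2-1)$ are independent signs. There are at least $2^{k(d-k+1)}$ sets $w+V^\perp$, and any two share at most half of their points. Proposition \ref{prop:known}(a) gives
\begin{equation}\label{eq:low1}
\EE\delta_s\ge c\min\Bigl(1,\sqrt{t\log(2t)\log(2n/t)/m}\Bigr).
\end{equation}

Suppose $b\ge2$. Choose a subspace $V$ of the largest size not exceeding $\min(s/2,n)$, so that $t/4\le|V|\le t$. Put $p=\min(b-1,\lfloor s/|V|\rfloor-1)$, which is comparable to $s/t$. The Gilbert--Varshamov argument gives a family of at least $\exp(cp\log(e(b-1)/p))$ vectors $a=(a_2,\dots,a_b)$ at mutual distance at least $c$, each with $p$ nonzero entries, all equal to $\pm p^{-1/2}$. Let
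\[ x=|V|^{-1/2}(1_V,0,\dots,0),\qquad x_a=|V|^{-1/2}(0,a_21_V,\dots,a_b1_V). \]
These unit vectors have disjoint supports of total size at most $s$. By polarization,
\[ \delta_s\ge\ip{Ax}{Ax_a}=\frac{|V|}m\sum_{w_i\in V^\perp}\sum_{j\ge2}\theta_{i1}\theta_{ij}a_j. \]
Condition on the $\theta_{i1}$ and on all $|\theta_{ij}|$, and apply Proposition \ref{prop:known}(a) to the remaining signs. We obtain
\begin{equation}\label{eq:low2}
\EE\delta_s\ge c\min\Bigl(1,\sqrt{s\log(ebt/s)/m}\Bigr).
\end{equation}
Since $\Psi=s\log(ebt/s)+t\log(n/t)$, the bounds \eqref{eq:low1} and \eqref{eq:low2} account for all of $\Phi$. If $b=1$, then \eqref{eq:low1} alone suffices. If $t=1$, then \eqref{eq:low2} alone suffices. \qed

\section{Proof of the tail bound (Theorem \ref{thm:tail})}

Suppose that $\Omega_0=\{\delta_s\ge\delta\}$ has probability greater than $\epsilon$. Then $\Phi'\le\Phi+t\log(1/\epsilon)$. If the constant in the theorem is large enough, \eqref{eq:cond} applies and gives
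\[ \delta\le\EE[\delta_s\mid\Omega_0]\le C\sqrt{\Phi'/m}\le\delta/2. \]
This contradiction proves the theorem. \qed

\end{document}
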